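# Near-Optimal LLM Inference Scheduling without Output-Length Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of Large Language Model (LLM) requests under a key-value (KV) cache limit $M$. Output lengths are unknown, a cancelled request loses its progress, and the objective is total latency. For output lengths in a predicted interval $[\ell,u]$, Chen, Ye and Zhou gave a competitive ratio of $O(\log(u/\ell))$ as $M\to\infty$. Feng, Yang and Zhang later obtained $32$ in this regime and $61.92$ for arbitrary $M$.

We give a randomized policy whose ratio as $M\to\infty$ is below **3.089**, for every number of requests and against the true hindsight optimum. The policy uses no predictions. Each request restarts on its own randomly shifted geometric clock, and an overflow evicts the oldest running request. The ratio follows from a latency bound for each individual request, whose leading constant $1.5441\ldots$ is optimal. For total latency, no policy beats $2.728$ as the interval widens, so the remaining gap is under 14%. A variant achieves $4.83$ with arbitrary prompt lengths and weights. For a common prompt length and arbitrary $M$, we obtain ratio $15.3$ deterministically and $8.33$ with randomization.

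## 1. Introduction

An LLM serves a request in two phases. It first reads the prompt, and then produces the answer one token at a time. Every token stays in the KV cache until the request ends. The memory held by a request therefore grows as it runs, and the scheduler does not know when the growth will stop. This causes two difficulties:

- **Ordering.** Short requests should go first, but they can be recognized only by running them.
- **Packing.** Reserving memory for the longest possible output leaves the cache underused, while overbooking forces cancellations.

Chen, Ye and Zhou (2025) study this problem when each output length is predicted to lie in $[\ell,u]$. Their main theorem bounds the competitive ratio of a policy $\mathcal A_{\min}$ by $O(\log\alpha^{-1})$ as $M\to\infty$, where $\alpha=\ell/u$. The best later bound we know of is the constant $32$ of Feng, Yang and Zhang (2026). We show that, in the worst case over $\alpha$, the best possible ratio lies between $2.728$ and $3.089$.

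### 1.1 Main Contribution

**A Prediction-Free Algorithm and Its Competitive Ratio.** Section 4 introduces $\mathcal A_{\rm clock}$. Theorem 1 bounds its asymptotic competitive ratio by $2c_*<3.089$, where
$$
c_*=\min_{r>1}\frac{r-1}{\ln^2 r}=1.5441\ldots
$$
Earlier geometric policies prescribe how long each attempt may run. Ours prescribes when attempts start, and lets the cache determine which survive. Memory released by short requests is then available to longer ones without any estimation.

**Limits of Any Policy.** Theorem 1 bounds the expected waiting time of each request by about $c_*$ times its completion time under ideal processor sharing, or by a fraction of its own length if that is larger. Theorem 2 shows that $c_*$ cannot be lowered. To calibrate the total-latency bound, Proposition 1 gives a lower bound of $2.728$. We do not close the gap between $2.728$ and $3.089$.

**Extensions.** Section 5 treats unequal prompts, weights and small caches.

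| Setting | Previous ratio | This paper |
|---|---|---|
| Common prompt length, $M\to\infty$ | $O(\log\alpha^{-1})$, then $32$ | $3.089$ randomized |
| Common prompt length, every $M$ | $61.92$ | $15.3$ deterministic, $8.33$ randomized |
| Arbitrary prompts, $M\to\infty$ | $O(1)$, unweighted | $4.83$ randomized, weighted |

### 1.2 Other Related Work

**Scheduling with a KV Cache.** The model is due to Jaillet et al. (2025). The closest work is Feng, Yang and Zhang (2026), whose deterministic Geometric Slicing Algorithm has the ratios $32$ and $61.92$. We use their notion of memory-time area. Lemma 2 and Section 5.2 refine their staggered pipeline and geometric phases. Feng, Liu, Yang and Zhang (2026) obtain a constant ratio for arbitrary prompts and arbitrary $M$ together, a case we do not cover.

With known output lengths and large memory, Kong et al. (2026) obtain ratio $3+o(1)$, and Bao (2026) approaches $1$ for large batches. Bao also proves a lower bound of $2$ for unknown lengths in a closely related model. Dong and Cao (2026) combine rate-controlled admission with eviction of the youngest request to obtain queue stability.

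**Scheduling with Unknown Job Sizes.** Motwani, Phillips and Torng (1994) show that round robin is $2$-competitive on one machine with free preemption. For restarts, Jäger et al. (2025) analyze geometric processing budgets with a common random offset and obtain about $3.032$ on one machine. Jäger, Klimm, Schicker and Warode (2026) obtain $4.547$ on parallel machines. In these models a job's resource demand does not grow.

Randomly shifted geometric time grids are classical; see Chakrabarti et al. (1996). Lemma 1 adapts the mean-busy-time argument of Eastman, Even and Isaacs (1964) and Goemans (1997).

## 2. Problem Settings

There are $n$ requests at time $0$, each with prompt length $s\ge0$. Request $j$ has output length $o_j\in[\ell,u]$, where $\ell\ge1$ and $W:=s+u\le M$. All these quantities are integers. The lengths are fixed in advance, and a policy learns $o_j$ only when $j$ completes.

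**Batches, Memory and Cancellation.** Step $t=0,1,\ldots$ occupies the time interval $[t,t+1)$. In a step, every request in the chosen batch generates one token. A request generating its $a$-th token holds $s+a$ units of memory. A paused request keeps its memory, and a cancelled request releases it and loses all its tokens. At most $M$ units may be held in any step.

An *attempt* is one run of a request, from its first token to the last token before completion or cancellation. Each attempt in progress holds at least one unit, so at most $M$ are in progress in any step. Our algorithms never pause, but our lower bounds allow pauses.

**Evaluation Metrics.** Let $L_j$ be the completion time of request $j$, and let $\mathrm{TEL}(\mathbf o;\pi)=\sum_jL_j$. Let $\mathrm{OPT}(\mathbf o)$ be the least total latency of any feasible schedule. We define
$$
\mathrm{CR}(\pi)=\sup_{n\ge1}\ \sup_{\mathbf o\in[\ell,u]^n}\frac{\mathbb E[\mathrm{TEL}(\mathbf o;\pi)]}{\mathrm{OPT}(\mathbf o)}.
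$$
Chen, Ye and Zhou divide by the latency of a hindsight shortest-first schedule. That latency is at least $\mathrm{OPT}$, so our upper bounds also hold under their definition.

## 3. Benchmarks

An attempt that generates $x$ tokens has *area*
$$
A(x)=\sum_{a=1}^x(s+a)=sx+\frac{x(x+1)}2.
$$
Put
$$
p_j=A(o_j),\qquad R_j=\frac1M\sum_{i=1}^n\min\{p_i,p_j\}.
$$
Request $j$ would finish at time $R_j$ if the unfinished requests shared $M$ units of area per unit time equally and without waste.

### 3.1 A Lower Bound on the Hindsight Optimum

The following bound has one term for each request, so it combines directly with per-request guarantees.

**Lemma 1.** *For every instance,*
$$
\mathrm{OPT}\ge\sum_j\Phi_j,\qquad\text{where }\ \Phi_j=\max\Big\{\frac{R_j}2+\frac{o_j}3,\ o_j-\frac{R_j}2\Big\}\ge\frac{2o_j}3.
$$

*Proof.* Fix a feasible schedule. Spread the area $s+a$ of the $a$-th token of the successful attempt of $j$ uniformly over its step. Let $\mu_j$ be the mean time of this mass. The midpoint of that step is at most $L_j-(o_j-a+\frac12)$, and
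$$
\sum_{a=1}^{o}(s+a)\Big(o-a+\frac12\Big)=\frac{so^2}2+\frac{o(o+1)}2\Big(\frac o3+\frac16\Big)\ge\frac o3A(o).
$$
Hence $L_j\ge\mu_j+o_j/3$.

Area is consumed at rate at most $M$. Every set $S$ of requests therefore satisfies
$$
\sum_{j\in S}p_j\mu_j\ge\frac1{2M}\Big(\sum_{j\in S}p_j\Big)^2.
$$
Fix a set $H$. Apply this inequality to $S=\{j\in H:p_j\le y\}$ and integrate against $dy/y^2$ on $(0,\infty)$. With $m_{ij}=\min\{p_i,p_j\}/M$, we get
$$
\sum_{j\in H}\mu_j\ge\frac12\sum_{i,j\in H}m_{ij}\ge\frac12\sum_{j\in H}R_j-\frac12\sum_{j\notin H}R_j.
$$
The last step uses the symmetry of $m_{ij}$ and the identity $R_j=\sum_im_{ij}$. Adding $L_j\ge o_j$ for $j\notin H$ gives
$$
\sum_jL_j\ge\sum_{j\in H}\Big(\frac{R_j}2+\frac{o_j}3\Big)+\sum_{j\notin H}\Big(o_j-\frac{R_j}2\Big).
$$
Choose $H$ to select the larger expression for each $j$. The average of the two expressions is $2o_j/3$. ∎

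### 3.2 Staggered Schedules

The next lemma is needed only for Proposition 1 and Theorem 4. Its proof is in Appendix A.

**Lemma 2.** *Consider attempts with real stamps $0\le e_1\le e_2\le\cdots$ and integer caps $1\le x_1\le x_2\le\cdots\le M-s$. Attempt $k$ starts in step $\lfloor e_k\rfloor$ and runs without pause for at most $x_k$ steps. Suppose $e_{k+1}-e_k\ge\lambda A(x_k)$ for all $k$. The memory limit is respected if either*

*(a) $\lambda=2/M$, or*

*(b) all caps are at most $u$, $W<M$, and $\lambda=1/(M-W)$.*

## 4. A Prediction-Free Scheduling Algorithm

Let $r=4.92\ldots$ be the minimizer in the definition of $c_*$. The algorithm has two components.

1. *Restarts on private clocks.* Each request starts afresh at geometrically spaced times. The clocks have independent phases, so the starts are spread out, with a density that falls like $1/t$.
2. *Eviction of the oldest attempt.* An attempt can be displaced only by younger attempts. A long request therefore interferes with a short one no more than another short request would.

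> **Algorithm 1: $\mathcal A_{\rm clock}$**
>
> Draw independent uniform $U_i\in[0,1)$. The *epochs* of request $i$ are $r^{k+U_i}$ for $k\in\mathbb Z$.
>
> In each step $t=0,1,\ldots$:
>
> 1. Every unfinished request with an epoch in $[t,t+1)$ cancels its open attempt, if any, and opens a new one. The *stamp* of this attempt is the request's largest epoch in $[t,t+1)$.
> 2. While the open attempts need more than $M$ units to generate their next tokens, evict one with the smallest stamp.
> 3. Process all remaining open attempts.

The algorithm is feasible by construction and never reads $\ell$ or $u$. Its guarantee thus also holds with a separate prediction interval for each request, or with wrong predictions, taking $u=\max_jo_j$.

**Theorem 1.** *Suppose $M\ge3$ and $\delta:=2\sqrt{W\ln M/M}<\frac12$. Put $\gamma=\frac{1+r/M}{1-2\delta}$. Under $\mathcal A_{\rm clock}$, every request of every instance satisfies*
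$$
\mathbb E[L_j]\le o_j+\gamma\max\Big\{c_*R_j,\ \frac{o_j}{\ln r}\Big\}.\tag{1}
$$
*Consequently $\mathrm{CR}(\mathcal A_{\rm clock})\le2c_*\gamma$. Whenever $W\ln M/M\to0$, this bound tends to $2c_*<3.089$, uniformly in $\alpha$.*

### 4.1 Constant Competitive Ratio Bound of $\mathcal A_{\rm clock}$

The base-$r$ logarithms of a request's epochs form a uniformly shifted copy of $\mathbb Z$. This gives two observations.

- *Observation 1.* The expected number of its epochs in a set $I\subset(0,\infty)$ is $\int_I\frac{dz}{z\ln r}$.
- *Observation 2.* For fixed $T>0$, its first epoch at or after $T$ has the law of $Tr^{U}$ with $U$ uniform on $[0,1)$. The mean is $T(r-1)/\ln r$.

To prove Theorem 1, fix a request $j$ and condition on $U_j$.

**Part 1: Bound the memory that competes with an attempt.**

Let $e$ be an epoch of $j$ with $(r-1)e\ge o_j$. The next epoch is $re\ge\lfloor e\rfloor+o_j$. So if $j$ is unfinished at time $\lfloor e\rfloor$, it opens an attempt with stamp $e$, and its own clock does not interrupt that attempt. The attempt completes at time $\lfloor e\rfloor+o_j$ unless it is evicted in a step
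$$
t\in\{\lfloor e\rfloor,\ldots,\lfloor e\rfloor+o_j-1\}.
$$

Fix such a step. For $i\ne j$, let $\sigma_i$ be the largest epoch of $i$ below $t+1$, and define
$$
a_i=t-\lfloor\sigma_i\rfloor+1,\qquad Y_i=(s+a_i)\,\mathbf 1\{\sigma_i\ge e,\ a_i\le o_i\}.
$$
Each $Y_i$ depends only on $U_i$, and not on the history of the schedule. The $Y_i$ are therefore independent, and they lie in $[0,W]$.

If $i$ has an open attempt in step $t$, then its stamp is $\sigma_i$ and it is about to generate token $a_i\le o_i$. At the moment $j$ is evicted, all open attempts have stamps at least $e$, and together they need more than $M$ units. Since $W\le\delta M$, eviction of $j$ in step $t$ implies
$$
Y:=\sum_{i\ne j}Y_i>M-W\ge(1-\delta)M.\tag{2}
$$

If $\sigma_i\ge e$, then $a_i\le o_j$. The event $\{\sigma_i\ge e,\ a_i=a\}$ requires an epoch in $[t-a+1,t-a+2)\cap[e,\infty)$. By Observation 1 its probability is at most $1/(e\ln r)$. Hence
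$$
\mathbb E[Y]\le\sum_{i\ne j}\ \sum_{a=1}^{\min\{o_i,o_j\}}\frac{s+a}{e\ln r}\le\frac{MR_j}{e\ln r}.\tag{3}
$$

**Part 2: Bound the latency of one request.**

Put
$$
T=\max\Big\{\frac{R_j}{(1-2\delta)\ln r},\ \frac{o_j}{r-1}\Big\}.
$$
Let $e_0$ be the first epoch of $j$ at or after $T$, and let $e_k=r^ke_0$. Part 1 applies to each $e_k$ with $k\ge0$, and (3) gives
$$
\mathbb E[Y]\le m_k:=(1-2\delta)Mr^{-k}.
$$

We use the following form of the Chernoff bound. If $Y$ is a sum of independent variables in $[0,W]$ and $\mathbb E[Y]\le m<\theta$, then
$$
\mathbb P(Y\ge\theta)\le\exp\Big(-\frac{\theta\ln(\theta/m)-\theta+m}W\Big)=\exp\Big(-\frac1W\int_m^\theta\frac{\theta-z}z\,dz\Big).
$$
Take $\theta=(1-\delta)M$ and $m=m_k$. The integral over $[m_0,\theta]$ is at least $\delta^2M/2=2W\ln M$. The integral over $[m_k,m_0]$ is at least $\delta Mk\ln r\ge2Wk\ln r$. So the event in (2) has probability at most $M^{-2}r^{-2k}$.

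Let $F_k$ be the event that $L_j>e_k+o_j$. A union bound over $o_j\le M$ steps gives $\mathbb P(F_k\mid U_j)\le r^{-2k}/M$. Moreover,
$$
L_j\le o_j+e_0+\sum_{k\ge0}(e_{k+1}-e_k)\mathbf 1_{F_k}.
$$
It follows that
$$
\mathbb E[L_j\mid U_j]\le o_j+e_0\Big(1+\frac{r-1}M\sum_{k\ge0}r^{-k}\Big)=o_j+e_0\Big(1+\frac rM\Big).
$$
Observation 2 gives $\mathbb E[e_0]=T(r-1)/\ln r$. Since $(r-1)/\ln^2r=c_*$, this proves (1).

**Part 3: Compare with the optimum.**

Because $c_*\ge3/2$ and $\ln r\ge1$,
$$
o_j+c_*R_j\le2c_*\Big(\frac{R_j}2+\frac{o_j}3\Big),\qquad o_j+\frac{o_j}{\ln r}\le2c_*\cdot\frac{2o_j}3.
$$
As $\gamma\ge1$, inequality (1) gives $\mathbb E[L_j]\le2c_*\gamma\,\Phi_j$. Summing over $j$ and applying Lemma 1 proves Theorem 1. ∎

### 4.2 Limits of Any Policy

Both results below apply to randomized policies that know $n,s,\ell,u$ and $M$. They concern long queues, where the cache behaves like a single machine that processes area. The proofs are in Appendix B.

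**Theorem 2.** *Fix $s$, $\ell$ and $0\le c<c_*$, and let $u$ be sufficiently large. For every $M\ge s+u$, every constant $K$ and every policy, some instance has a request $j$ with $\mathbb E[L_j]>cR_j+K$.*

The constant $K$ may depend on $u$ and $M$. So the coefficient of $R_j$ in (1) cannot be reduced, whatever multiple of $o_j$ is added.

For total latency, put
$$
\rho=\min_{z>1}\frac{(z-1)(2z-1)}{z\ln^2z}=2.728\ldots,\qquad\Lambda=\ln\frac{A(u)}{A(\ell)}\ge\ln\frac1\alpha.
$$

**Proposition 1.** *Every policy $\pi$ satisfies*
$$
\mathrm{CR}(\pi)\ge\Big(1-\frac WM\Big)\frac{\rho\Lambda-10}{\Lambda+5}.
$$

Letting $M\to\infty$ and then $\alpha\to0$ gives the lower bound $\rho$. Note that $2c_*/\rho<1.14$.

## 5. Extensions: Heterogeneous Requests and Arbitrary Memory

### 5.1 Heterogeneous Prompts and Weights

Let request $i$ have a known prompt length $s_i$ and a known weight $w_i>0$. The objective is $\sum_iw_iL_i$. Define $A_i$ using $s_i$, and put
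$$
p_i=A_i(o_i),\qquad W=\max_i(s_i+o_i),\qquad R_j=\frac1M\sum_i\min\Big\{p_i,\frac{w_ip_j}{w_j}\Big\}.
$$
We make three changes to Algorithm 1.

- Take $r=4$.
- Before resolving an overflow, cancel every attempt whose next token number exceeds its stamp.
- On overflow, evict an attempt with the largest $A_i(a)/w_i$, where $a$ is its next token number.

**Theorem 3.** *With $\delta$ and $\gamma$ defined as in Theorem 1, and under the same assumptions on $M$ and $\delta$, the modified algorithm satisfies*
$$
\mathbb E\Big[\sum_jw_jL_j\Big]\le\frac{6(8\ln2-4)}{\ln^24}\,\gamma\,\mathrm{OPT}\le4.83\,\gamma\,\mathrm{OPT}.
$$

*Proof.* In the proof of Lemma 1, use the sets $S=\{j\in H:p_j/w_j\le y\}$. The integration gives $\sum_{j\in H}w_j\mu_j\ge\frac12\sum_{i,j\in H}m_{ij}$, now with $m_{ij}=\min\{w_ip_j,w_jp_i\}/M$. This array is symmetric and satisfies $\sum_im_{ij}=w_jR_j$. The rest of that proof yields $\mathrm{OPT}\ge\sum_jw_j\Phi_j$.

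Condition on $U_j$, and take an epoch $e\ge o_j$ of $j$. Its attempt can fail only by eviction. Fix one of its steps $t$, define $\sigma_i$ and $a_i$ as before, and put $t'=t+1>e$.

If $j$ is evicted in this step, every other open attempt satisfies
$$
A_i(a_i)\le\min\{p_i,w_ip_j/w_j\}\qquad\text{and}\qquad a_i\le\sigma_i<t'-a_i+1.
$$
By integrality, the second condition gives $a_i\le t'/2$. Let $x_i$ be the largest integer in $[0,t'/2]$ with $A_i(x_i)\le\min\{p_i,w_ip_j/w_j\}$. The variables $Y_i=(s_i+a_i)\mathbf 1\{a_i\le x_i\}$ are independent and lie in $[0,W]$, and eviction implies (2).

If $x_i=0$, then $Y_i=0$. Otherwise Observation 1 gives
$$
\mathbb E[Y_i]\le\frac1{\ln r}\int_0^{x_i}\frac{s_i+\lceil y\rceil}{t'-y}\,dy\le\frac1{e\ln r}\int_0^{x_i}\frac{dF(y)}{1-y/(2x_i)},
$$
where $F(y)=\int_0^y(s_i+\lceil z\rceil)\,dz$. For $a-1<y<a$,
$$
2F(y)-yF'(y)=(s_i+a)y-a(a-1)\ge0.
$$
So $F(y)/y^2$ is nonincreasing, and $F(y)\ge A_i(x_i)\,y^2/x_i^2$ on $[0,x_i]$, with equality at $x_i$. The integrand $1/(1-y/(2x_i))$ is increasing. By stochastic dominance, the last integral is at most $fA_i(x_i)$, where
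$$
f=\int_0^1\frac{2z\,dz}{1-z/2}=8\ln2-4.
$$

Thus (3) holds with $fR_j$ in place of $R_j$. Apply Part 2 with $T=\max\{fR_j/((1-2\delta)\ln4),\ o_j\}$. Writing $c=3f/\ln^24=2.412\ldots$, we get
$$
\mathbb E[L_j]\le o_j+\gamma\max\{cR_j,\ 3o_j/\ln4\}.
$$
Since $c\ge3/2$ and $1+3/\ln4<3.17<4c/3$, this is at most $2c\gamma\Phi_j$. ∎

### 5.2 Arbitrary Memory

We return to a common prompt length and unit weights. When one request can fill the cache, concentration is unavailable, so we space the attempts explicitly.

Fix $r>1$ and put $b=r^2$. For a *budget* $B>0$, define
$$
x(B)=\max\{x\in\{0,\ldots,M-s\}:A(x)\le B\},\qquad g(B)=\sum_{k\ge1}x(Bb^{-k}).
$$

> **Algorithm 2: $\mathcal A_{\rm pace}$**
>
> Request $j$ has an offset $U_j$ and budgets $b^{k+U_j}$ for $k\in\mathbb Z$. Set $D=0$.
>
> Visit the request-budget pairs $(j,B)$ with $x(B)\ge1$ in increasing order of $B$, breaking ties by index. For each pair:
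>
> 1. Set $e=g(B)+2D/M$ and wait until time $\lfloor e\rfloor$.
> 2. If $j$ is unfinished, launch an attempt of $j$ capped at $x(B)$ tokens, and add $B$ to $D$.

**Theorem 4.** *For every $M\ge s+u$, Algorithm 2 is feasible and has the following guarantees.*

*(a) With $r=2$ and independent uniform offsets in $[0,1)$, $\mathrm{CR}(\mathcal A_{\rm pace})\le4/\ln^22<8.33$.*

*(b) With $r=3/2$ and all offsets zero, $\mathrm{CR}(\mathcal A_{\rm pace})\le15.3$.*

*Proof.* The functions $x$ and $g$ are nondecreasing. A launch with budget $B$ raises all later stamps by $2B/M\ge2A(x(B))/M$. Lemma 2(a) therefore gives the memory bound.

Since $g(B)-g(B/b)=x(B/b)$ is an integer, the previous attempt of $j$ has ended by the time $(j,B)$ is considered. So $(j,B)$ is launched only if $p_j>B/b$, and $j$ completes with its unique budget $B_j\in[p_j,bp_j)$. If $D_j$ is the value of $D$ just before that launch, then
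$$
L_j\le o_j+g(B_j)+2D_j/M.\tag{4}
$$

The quantity $g(B_j)$ is the sum of $x(B)$ over the budgets $B<p_j$ of $j$. As $A(x)/x^2$ is nonincreasing, these budgets satisfy
$$
x(B)\le o_j\sqrt{B/p_j}.\tag{5}
$$
Finally, let $N(y)=|\{i:p_i>y\}|$. Then
$$
\int_0^\infty N(y)^2\,dy=\sum_{i,j}\min\{p_i,p_j\}=M\sum_jR_j.\tag{6}
$$

*(a)* The budgets of a request have intensity $dB/(B\ln b)$. By (5), $\mathbb E[g(B_j)]\le o_j/\ln r$. Also,
$$
\mathbb P(B_j\ge B)=\int_0^1\mathbf 1\{p_j>Bb^{-v}\}\,dv.
$$
For $i\ne j$, independence bounds the expected contribution of $i$ to $D_j$ by
$$
\frac1{\ln b}\int_0^\infty\mathbf 1\{p_i>B/b\}\,\mathbb P(B_j\ge B)\,dB.
$$
This bound also holds for $i=j$. Only budgets $B<p_j$ contribute in that case, and the integrand equals $1$ there.

Sum over $i$ and $j$, and apply Cauchy–Schwarz and (6):
$$
\frac2M\sum_j\mathbb E[D_j]\le\frac2{M\ln b}\int_0^1\!\!\int_0^\infty N(B/b)N(Bb^{-v})\,dB\,dv\le\frac{\sum_jR_j}{\ln r}\int_0^1r^{1+v}\,dv.
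$$
For $r=2$, inequality (4) now gives
$$
\mathbb E[\mathrm{TEL}]\le\frac2{\ln^22}\sum_jR_j+\Big(1+\frac1{\ln2}\Big)\sum_jo_j\le\frac4{\ln^22}\sum_j\Big(\frac{R_j}2+\frac{o_j}3\Big).
$$
Lemma 1 completes part (a).

*(b)* By (5), $g(B_j)\le o_j\sum_{k\ge0}r^{-k}=3o_j$.

Put $N_k=N(b^k)$. At most $N_{k-1}$ attempts have budget $b^k$. Each counts in $D_j$ for the $N_k$ requests with $B_j>b^k$. It also counts for those of the $N_{k-1}-N_k$ requests with $B_j=b^k$ that come later in the order. The number of times $b^k$ occurs in $\sum_jD_j$ is therefore at most
$$
N_{k-1}N_k+N_k(N_{k-1}-N_k)+\tfrac12(N_{k-1}-N_k)^2=N_{k-1}N_k+\tfrac12(N_{k-1}^2-N_k^2).
$$

Let $S=\sum_{k\in\mathbb Z}b^kN_k^2$. Cauchy–Schwarz gives
$$
\sum_jD_j\le\Big(r+\frac{b-1}2\Big)S=\frac{17}8S.
$$
By (6), $M\sum_jR_j\ge(1-1/b)S=\frac59S$. Hence (4) and Lemma 1 give
$$
\mathrm{TEL}\le7.65\sum_jR_j+4\sum_jo_j\le15.3\,\mathrm{OPT}.\qquad∎
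$$

## 6. Conclusion

With a large cache, geometric restart clocks and oldest-first eviction keep expected total latency within a factor $3.089$ of the hindsight optimum, without any prediction of output lengths. The per-request constant behind this bound is optimal. The optimal constant for total latency lies between $2.728$ and $3.089$, and its exact value is not determined here. All our results are worst-case bounds in the unit-time batch model; we have not evaluated the policies experimentally.

# Proofs of Statements

## Appendix A. Supplementary Materials for Section 3

*Proof of Lemma 2.* Fix a step. Let $x$ be the cap of the earliest attempt running in it, and put $d=\lambda A(x)$, $q=x/d$ and $k=\lceil q\rceil$.

The $m$-th attempt after that one starts at least $\lfloor md\rfloor$ steps later. If it is running, its current token number is at most $x-\lfloor md\rfloor$, which forces $m<q$. The memory in use is therefore at most
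$$
\Sigma=\sum_{m=0}^{k-1}\big(s+x-\lfloor md\rfloor\big).
$$

*(a)* Here $M=q(2s+x+1)$. If $k=1$, then $\Sigma=s+x\le M$. If $k\ge2$, then $q>k-1\ge1$ and
$$
\Sigma\le ks+(k-1)+x\Big(k-\frac{k(k-1)}{2q}\Big).
$$
We have $k\le2q$ and $k-1\le q$. Also, $(q-k+1)(q-1)\ge0$ gives
$$
k\le q+\frac{k-1}q\le q+\frac{k(k-1)}{2q}.
$$
Thus $\Sigma\le q(2s+1+x)=M$.

*(b)* The function $y\mapsto s+x-\lfloor y\rfloor$ is positive and nonincreasing on $[0,x)$, with integral $A(x)$. Hence $\Sigma\le s+x+A(x)/d\le M$. ∎

## Appendix B. Supplementary Materials for Section 4

Put $y_x=A(x)/A(\ell)$, so that $\Lambda=\ln y_u$. The *size* of an attempt that generates $x$ tokens is $y_x$.

For $x\ge2$ we have $0<y_x/y_{x-1}-1\le2/(x-1)$. Using $z\le\ln(1+z)+z^2/2$, we obtain
$$
\sum_{x=\ell+1}^u\Big(\frac{y_x}{y_{x-1}}-1\Big)\le\Lambda+4.\tag{7}
$$

An attempt is a *record* if it generates more than $\ell$ tokens and more than every earlier attempt of the same request. For a request of length $u>\ell$, we write $x_1<\cdots<x_m=u$ for the token counts of its records, and set $x_0=\ell$.

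### Proof of Theorem 2

Suppose a policy always satisfies $\mathbb E[L_j]\le cR_j+K$. Take $u$ large enough that $\Lambda\ge1$. Run the policy on $n\ge M\max\{y_u,K\}$ requests, all of length $u$. Give an attempt that starts in step $t$ the label
$$
\tau=1+\frac{Mt}{nA(\ell)}.
$$

**Part 1: Memory limits how early attempts can start.** Attempts that end before step $t$ have total area at most $Mt$, and at most $M$ attempts are in progress in step $t$. The attempts started by step $t$ thus have total size at most $Mt/A(\ell)+My_u$. So for every $z\ge1$, the attempts with label at most $z$ have total size at most $nz$.

Put $P=\Lambda y_u$. Let $G_j$ be the sum of size divided by label over the attempts of $j$ with label at most $P$. Since $1/\tau=1/P+\int_\tau^Pz^{-2}dz$,
$$
\sum_jG_j\le n(1+\ln P)=n(1+\Lambda+\ln\Lambda).\tag{8}
$$

**Part 2: The guarantee limits how late they can start.** Let $\tau_j(x)$ be the label of the first attempt of $j$ that reaches $x$ tokens, where $\ell<x\le u$.

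Change $o_j$ to $x$ and keep the policy's random choices. The run is unchanged until $j$ completes, and the new instance has $R_j=nA(x)/M$. The assumed guarantee gives $\mathbb E[\tau_j(x)]\le cy_x+2$.

Define
$$
H_j=\sum_{x=\ell+1}^u\tau_j(x)\Big(\frac1{y_{x-1}}-\frac1{y_x}\Big).
$$
By (7) and Markov's inequality,
$$
\mathbb E[H_j]\le c(\Lambda+4)+2,\qquad\mathbb P(\tau_j(u)>P)\le\frac{c+2}\Lambda.\tag{9}
$$

**Part 3: Combine the two limits.** Suppose $\tau_j(u)\le P$, and let $\tau_1,\ldots,\tau_m$ be the labels of the records of $j$. The AM–GM inequality and $z-1\ge c_*\ln^2z$ for $z\ge1$ give
$$
\begin{aligned}
H_j+c_*G_j&\ge\sum_{k=1}^m\Big[\tau_k\Big(\frac1{y_{x_{k-1}}}-\frac1{y_{x_k}}\Big)+\frac{c_*y_{x_k}}{\tau_k}\Big]\\
&\ge\sum_{k=1}^m2\sqrt{c_*\Big(\frac{y_{x_k}}{y_{x_{k-1}}}-1\Big)}\ \ge\ 2c_*\Lambda.
\end{aligned}
$$
Take expectations, average over $j$, and use (8) and (9):
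$$
c(\Lambda+4)+2+c_*(1+\Lambda+\ln\Lambda)\ge2c_*(\Lambda-c-2).
$$
Since $c<c_*$, this fails once $\Lambda$ exceeds a constant that depends only on $c$. ∎

### Proof of Proposition 1

We may assume that $u>\ell$, $W<M$ and $\mathrm{CR}(\pi)<\infty$. Draw the lengths independently from $\{\ell+1,\ldots,u\}$, with
$$
\mathbb P(o_j>x)=y_x^{-1/2}\qquad(\ell\le x<u).
$$

**Part 1: The optimum.** For $i\ne j$, inequality (7) gives $\mathbb E[\min\{p_i,p_j\}]\le A(\ell)(\Lambda+5)$. Schedule the requests in increasing order of length, with the spacing of Lemma 2(b). This yields
$$
\mathbb E[\mathrm{OPT}]\le\frac{n^2A(\ell)(\Lambda+5)}{2(M-W)}+nu.\tag{10}
$$

**Part 2: Charge latency to attempts.** Let $Q(t)=|\{j:L_j>t\}|$, so that $\mathrm{TEL}=\sum_{t\ge0}Q(t)$. The *level* of an attempt that starts in step $t$ is $Q(t)/n$. Let $X_j$ be the sum of level times size over the attempts of $j$.

By the memory limit, $M\cdot\mathrm{TEL}$ is at least the sum, over all attempts, of the area times the value of $Q$ in the attempt's last step. Replacing the last step by the first adds at most $nMA(u)$. Indeed, request $j$ affects only the attempts in progress in step $L_j$, and there are at most $M$ of them. Hence
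$$
\mathrm{TEL}\ge\frac{nA(\ell)}M\sum_jX_j-nA(u).\tag{11}
$$

Put $V=\sqrt{y_u}$. Let $Z_j=\min\{V,1/q\}$, where $q$ is the level of the successful attempt of $j$. The $i$-th latest successful attempt to start has level at least $i/n$. Therefore
$$
\sum_jZ_j\le\int_0^n\min\{V,n/z\}\,dz=n(1+\Lambda/2).\tag{12}
$$

**Part 3: Analyze one request.** Fix $j$, and condition on the other lengths and on the policy's random choices. Consider the records of $j$ in the run with $o_j=u$. Their token counts $x_k$ and their nonincreasing levels are now fixed. Put $v_k=\sqrt{y_{x_k}}$.

The actual run agrees with this one until $j$ completes. So it begins the $k$-th of these attempts, at the same level, exactly when $o_j>x_{k-1}$. That event has probability $1/v_{k-1}$. The expected size of this attempt, counted as zero if it never begins, is
$$
v_{k-1}+\sum_{x=x_{k-1}+1}^{x_k}\frac{y_x-y_{x-1}}{\sqrt{y_{x-1}}}\ge2v_k-v_{k-1}.
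$$

Let $q_1\ge\cdots\ge q_h$ be the record levels that are at least $1/V$, where $0\le h\le m$. Set $q_0=1$ and $q_{h+1}=1/V$. Then
$$
\mathbb E[X_j]\ge\sum_{k=1}^hq_k(2v_k-v_{k-1})\ge\sum_{k=0}^hv_k(2q_k-q_{k+1})-2,
$$
and
$$
\mathbb E[Z_j]=1+\sum_{k=0}^{\min\{h,m-1\}}\frac1{v_k}\Big(\frac1{q_{k+1}}-\frac1{q_k}\Big)\ge\sum_{k=0}^h\frac1{v_k}\Big(\frac1{q_{k+1}}-\frac1{q_k}\Big).
$$
The last inequality holds because the term $k=m$, if present, is at most $1$.

Put $z_k=q_k/q_{k+1}\ge1$, so that $\prod_kz_k=V$. By AM–GM and the definition of $\rho$,
$$
\mathbb E[X_j+\rho Z_j]\ge\sum_{k=0}^h2\sqrt{\rho\,\frac{(2z_k-1)(z_k-1)}{z_k}}-2\ge2\rho\ln V-2=\rho\Lambda-2.
$$

Remove the conditioning, sum over $j$, and apply (11) and (12):
$$
\mathbb E[\mathrm{TEL}]\ge\frac{n^2A(\ell)}{2M}(\rho\Lambda-4-2\rho)-nA(u).
$$
Finally, $\mathbb E[\mathrm{TEL}]\le\mathrm{CR}(\pi)\,\mathbb E[\mathrm{OPT}]$ and $4+2\rho<10$. Using (10) and letting $n\to\infty$ proves the proposition. ∎
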